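# The Memory Cost of Adaptivity in Online Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient solvers for the leading eigenvectors of an $n\times n$ matrix store little more than their iterate. This economy was recently shown to survive when the matrix changes in every round, provided that the sequence is fixed in advance. The case of an adaptive adversary, whose matrices react to earlier outputs, was left open. We show that the economy is then lost, and we determine the price up to logarithmic factors. Suppose that a learner outputs a $k$-dimensional subspace in each round and must have long-run expected regret at most $\epsilon k$ per round, where $k/n$ and $\epsilon$ are below a small absolute constant. For matrices $0\preceq A_t\preceq I$, the memory it must carry between rounds is $\tilde\Theta(\min\{nk/\epsilon^2,n^2\})$ bits. If the matrices also have trace at most $r\le\max\{k,\epsilon^4n\}$, the answer is $\tilde\Theta(\min\{nq/\epsilon,n^2\})$ with $q=\min\{r,k\}$, for $\epsilon$ below a small multiple of $q/k$. This case includes classical online PCA. The lower bounds hold for all randomized learners, whatever their running time. The upper bound for $k<r\le\epsilon^4n$, which does not grow with $r$, comes from a solver that keeps its gradient iterates compressed until shortly before they are used.

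## 1 Introduction

Low storage is a main reason for computing eigenvectors by gradient methods. To maximize $x^\top Ax$ over the unit sphere, it is enough to keep one vector and repeat

$$x_{t+1}=\frac{x_t+\alpha Ax_t}{\|x_t+\alpha Ax_t\|_2}.\tag{1}$$

Up to a change of step-size, this is the Riemannian gradient step. Xu, Cao and Gao analyzed its global convergence through the logarithm of the cosine of a principal angle, and asked about extensions to $k$ eigenvectors and to stochastic inputs [Xu *et al.*, 2018]. Behind both questions lies a broader one: how far can the assumption of one fixed matrix be relaxed before solvers of this size cease to exist?

The online model makes this precise. In round $t$ a learner outputs an orthogonal projection $P_t$ of rank $k$ and then receives a matrix $0\preceq A_t\preceq I$. Its regret is

$$\mathrm{Reg}_T=\Lambda_k\Big(\sum_{t=1}^TA_t\Big)-\sum_{t=1}^T\langle P_t,A_t\rangle,\tag{2}$$

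where $\Lambda_k$ is the sum of the $k$ largest eigenvalues. An *oblivious* adversary fixes all matrices in advance. Against it, and for $k=1$, step (1) with one random step-size has nearly optimal regret with linear memory [arXiv:2612.21107]. An *adaptive* adversary chooses $A_t$ after seeing $P_1,\dots,P_{t-1}$, as an opponent in a repeated game does. The same preprint names this setting as one of its two main open directions.

We show that linear memory fails against adaptive adversaries, and we find what replaces it. Take the target to be expected regret $\epsilon k$ per round, with $k/n$ and $\epsilon$ sufficiently small. Our contributions are as follows.

- For general matrices, $\tilde\Theta(\min\{nk/\epsilon^2,n^2\})$ bits are necessary and sufficient. For $k=1$, regret $\tilde O(\sqrt T)$ thus costs as much as storing one vector per round or the whole matrix, up to logarithmic factors.
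- For matrices of trace at most $r\le k$, and $\epsilon$ small compared with $r/k$, the answer is $\tilde\Theta(\min\{nr/\epsilon,n^2\})$. Classical online PCA is the case $r=1$.
- For $k<r\le\epsilon^4n$, the answer is $\tilde\Theta(nk/\epsilon)$. This improves by a factor $r/k$ on what Frequent Directions gives.

For $\max\{k,\epsilon^4n\}<r\ll n$, our bounds need not match.

## 2 Related Work

The minimax regret of online PCA without a memory limit is well understood [Warmuth and Kuzmin, 2008; Nie *et al.*, 2016]. Faster algorithms replace eigendecompositions by products with the cumulative matrix, which they still have to keep [Allen-Zhu and Li, 2017; Carmon *et al.*, 2019]. Garber studied whether a single gradient iterate can have small regret [Garber, 2019]. A fixed step-size can give linear regret even on oblivious sequences [arXiv:2612.14446], while a random one succeeds on them [arXiv:2612.21107]. Our Lemma 7 is a guarantee of the latter kind, and we claim no novelty for it. We prove it because we need all $k$ and finite precision. The proof applies Hirschman's inequality to matrix products, as in [Sutter *et al.*, 2017].

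The closest lower bounds concern prediction with $n$ experts [Srinivas *et al.*, 2022; Peng and Zhang, 2023; Peng and Rubinstein, 2023]. That line of work separates oblivious from adaptive adversaries, and we take from it the idea of penalizing what the learner has already played. Experts correspond to diagonal matrices, for which $n$ counters suffice, so those results cannot exclude nearly linear memory here. Adaptive attacks on linear sketches [Hardt and Woodruff, 2013] and space bounds for recovering an eigenvector at the end of a stream [Price and Xun, 2024] concern estimation rather than regret.

Our upper bounds use three further known ideas: Frequent Directions [Liberty, 2013], spending an independent copy of an algorithm on each output [Cesa-Bianchi and Lugosi, 2006; Ben-Eliezer *et al.*, 2020], and the log-determinant analysis of online regression [Vovk, 2001; Azoury and Warmuth, 2001]. The new parts are the two lower bounds and the compressed solver.

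## 3 Analysis of Memory and Regret

We first fix the model. We then state the theorems and their supporting lemmas, prove the theorems, and finally prove the lemmas.

### 3.1 Notions and Notations

Write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. Logarithms are natural. For an integer $1\le r\le n$, let

$$\mathcal A_r=\{A\in\mathbb R^{n\times n}:A=A^\top,\ 0\preceq A\preceq I,\ \operatorname{tr}A\le r\}.$$

Let $\mathcal W$ be the set of real symmetric $W$ with $0\preceq W\preceq I$ and $\operatorname{tr}W=k$. It is the convex hull of the real rank-$k$ projections, and $\Lambda_k(C)=\max_{W\in\mathcal W}\langle W,C\rangle$. To *play* $W\in\mathcal W$ means to output a random real rank-$k$ projection with mean $W$. To play a complex rank-$k$ projection $P$ means to play $\operatorname{Re}P\in\mathcal W$, which has the same inner product with every real symmetric matrix.

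A *learner with $S$ bits* enters round $t$ in a state $M_t\in\{0,1\}^S$. It computes $P_t$ from $t$, $M_t$ and fresh random coins. It then computes $M_{t+1}$ from the same data and $A_t$. These maps are arbitrary measurable functions, so only the memory carried between rounds is charged. An *adaptive adversary* chooses $A_t\in\mathcal A_r$ from $P_1,\dots,P_{t-1}$ and its own coins. It sees neither $P_t$ nor the learner's state.

Let $S^*(n,k,r,\epsilon)$ be the least $S$ for which some learner satisfies

$$\limsup_{T\to\infty}\ \sup_{\text{adversaries}}\frac{\mathbb E\,\mathrm{Reg}_T}{kT}\le\epsilon.$$

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

### 3.2 Main Results

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $k\le cn$, with $q=\min\{r,k\}$.*

- *I) If $\epsilon\le cq/k$ and $r\le\max\{k,\epsilon^4n\}$, then $S^*(n,k,r,\epsilon)=\tilde\Theta(\min\{nq/\epsilon,n^2\})$.*
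- *II) If $\epsilon\le c$, then $S^*(n,k,n,\epsilon)=\tilde\Theta(\min\{nk/\epsilon^2,n^2\})$.*

This follows from two finite-horizon results.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. In each case below, for every $T\ge\epsilon^{-2}$, an adaptive adversary in $\mathcal A_r$ forces $\mathbb E\,\mathrm{Reg}_T\ge\epsilon kT$ on every learner with $S$ bits.*

- *I) $k\le cn$, $\epsilon\le cq/k$ and $S\le c\min\{nq/\epsilon,n^2\}$, where $q=\min\{r,k\}$.*
- *II) $k\le cr$, $\epsilon\le c$ and $S\le c\min\{rk/\epsilon^2,r^2\}$.*

**Theorem 3.** *Let $0<\epsilon\le1/8$. In each case below, some learner with $S$ bits has $\mathbb E\,\mathrm{Reg}_T\le\epsilon k(T+L)$ for all $T$ and all adaptive adversaries in $\mathcal A_r$.*

- *I) $S=\tilde O(\min\{nr/\epsilon,n^2\})$ and $L=O(r/\epsilon^2)$.*
- *II) $S=\tilde O(nk/\epsilon^2)$ and $L=\tilde O(\epsilon^{-2})$.*
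- *III) $S=\tilde O(nk/\epsilon+rk/\epsilon^5)$ and $L=\tilde O(\epsilon^{-3})$, provided that $r\ge k$.*

The lower bounds rest on two lemmas.

**Lemma 4.** *Let $P$ be a rank-$k$ projection. Let $\Pi$ project onto a uniformly random $d$-dimensional subspace of a fixed subspace of dimension $n'$. Then $\mathbb E\exp(n'\langle P,\Pi\rangle/4)\le2^{kd/2}$.*

**Lemma 5.** *Let $N\sim\mathcal N(0,s^2I)$ be independent of a random variable $Y$, and let the random variable $M$ take at most $2^S$ values. Then $\mathbb E\|\mathbb E[N\mid M,Y]\|_2^2\le2s^2S\log2$.*

The upper bounds need four more. For $0<\epsilon\le1/8$, put

$$\eta=\frac{\epsilon}{\log(1/\epsilon)},\qquad J=\Big\lceil\frac{\log(en)}{\epsilon\eta}\Big\rceil,\qquad\sigma=\frac1{\sqrt{nJ}},\qquad\nu=\frac{\epsilon\sigma}{nJ},$$

and write $\operatorname{orth}(Y)=Y(Y^*Y)^{-1/2}$.

**Lemma 6.** *Suppose that a randomized online procedure has expected regret at most $\rho$ on every fixed sequence in $\mathcal A_r^L$. Run $L$ independent copies, and use only the output of copy $t$ in round $t$. Then the expected regret over $L$ rounds is at most $\rho$ against every adaptive adversary.*

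**Lemma 7.** *Let $k\le D\le n$, and fix real symmetric $D\times D$ matrices $0\preceq B_1,\dots,B_J\preceq2I$. Draw $\theta$ uniformly from $(0,\pi/2)$ and set $\alpha=\min\{\eta/\sin\theta,1\}$. With independent $D\times k$ standard complex Gaussian matrices $Z_j$, let*

$$Y_1=\operatorname{orth}(Z_1),\qquad Y_{j+1}=\operatorname{orth}(Y_j+\alpha B_jY_j+\sigma Z_{j+1}).\tag{3}$$

*Then*

$$\mathbb E\sum_{j=1}^J\operatorname{tr}(Y_j^*B_jY_j)\ge\Lambda_k\Big(\sum_{j=1}^JB_j\Big)-O(\epsilon kJ).$$

*This remains true if each $Y_j+\alpha B_jY_j$ is perturbed by at most $\nu$ in Frobenius norm before $Z_{j+1}$ is drawn.*

**Lemma 8.** *For some $D$ with $r\le D=\tilde O(r/\epsilon^2)$, there is a random matrix $R\in\{\pm D^{-1/2}\}^{D\times n}$, generated from $\tilde O(1)$ random bits, such that each fixed $A\in\mathcal A_r$ satisfies*

$$\|A^{1/2}(R^\top R-I)A^{1/2}\|\le\epsilon\tag{4}$$

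*with probability at least $1-\epsilon/(J+1)$.*

**Lemma 9.** *Let $X\in\mathbb C^{n\times k}$ and $A_1,\dots,A_\tau\in\mathcal A_n$. Put $F_t=\sum_{s<t}A_sX$ and $\Omega_t=I+X^*F_t$. If the projections $P_t$ satisfy $\|(I-P_t)F_t\|_F\le\nu$, then*

$$\sum_{t=1}^\tau\langle P_t,A_t\rangle\ge\|F_{\tau+1}\Omega_{\tau+1}^{-1/2}\|_F^2-\log\det\Omega_{\tau+1}-2\tau\nu\|X\|_F.$$

#### Proof of Theorem 1

*Proof.* For the lower bounds, apply Theorem 2 with $2\epsilon$. For $r\le k$, the upper bound is Theorem 3-I. For $k<r\le\epsilon^4n$, we have $rk/\epsilon^5\le nk/\epsilon$, and Theorem 3-III applies. For $r=n$, use Theorem 3-II. In every case, Theorem 3-I also gives $\tilde O(n^2)$. ∎

#### Proof of Theorem 2

*Proof.* Both adversaries divide time into windows of $\tau\le\epsilon^{-2}$ rounds. We prove $\mathbb E\,\mathrm{Reg}_T\ge2\epsilon kT$ when $\tau$ divides $T$. For other $T$, the adversary sends zero matrices after the last complete window, which loses at most a factor of two. Taking $c$ small ensures that $\tau\ge1$ and that the bounds on $S$ used below hold.

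**I)** Let

$$\tau=\Big\lfloor\min\Big\{\frac q{16k\epsilon},\frac n{96k}\Big\}\Big\rfloor,\qquad d=4k\tau,\qquad S\le\frac{nk\tau}{48}.$$

The adversary draws a uniformly random $d$-dimensional subspace $\mathcal U\subset\mathbb R^n$ once. Let $\mathcal V_t$ be the span of the ranges of all $P_s$ and $A_s$ from earlier rounds of the current window, and put $\mathcal U_t=\mathcal U\cap\mathcal V_t^\perp$. Since $\dim\mathcal V_t\le2k\tau=d/2$, we have

$$d/2\le\dim\mathcal U_t\le d,\qquad\dim\mathcal V_t^\perp\ge n/2.$$

The matrix $A_t$ is the projection onto a uniformly random $q$-dimensional subspace of $\mathcal U_t$.

The sum of all the $A_t$ has trace $qT$ and range in $\mathcal U$, so

$$\Lambda_k\Big(\sum_tA_t\Big)\ge\frac{kqT}d.\tag{5}$$

Let $\Pi_t$ project onto $\mathcal U_t$, and put $\xi_t=\langle P_t,\Pi_t\rangle$. Averaging over the choice of $A_t$ gives

$$\mathbb E\langle P_t,A_t\rangle\le\frac{2q}d\,\mathbb E\xi_t.\tag{6}$$

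Fix a window and number its rounds $1,\dots,\tau$. For each $m\in\{0,1\}^S$, consider the run of this window that starts from state $m$, with the same $\mathcal U$ and the same fresh coins as the actual run. Denote its overlaps by $\xi_t^{(m)}$. The actual run is one of these $2^S$ runs.

Fix $m$ and the learner's coins in the window. Let $\mathcal F_t$ be generated by the $A_s$ and $\xi_s^{(m)}$ of this run with $s<t$. It determines $P_t$ and $\mathcal V_t$. Let $\mathcal O_t$ be the group of orthogonal maps that fix $\mathcal V_t$ pointwise. We claim that the conditional law of $\mathcal U_t$ given $\mathcal F_t$ is $\mathcal O_t$-invariant.

The claim holds for $t=1$, because $m$ is fixed. Assume it for $t$. Given $\mathcal F_t$, $\dim\mathcal U_t$ and $A_t$, the space $\mathcal U_t$ is the sum of $\operatorname{range}A_t$ and a uniformly random subspace of $(\mathcal V_t+\operatorname{range}A_t)^\perp$. Its law is therefore $\mathcal O_{t+1}$-invariant. This group fixes the range of $P_t$ pointwise and so leaves $\xi_t^{(m)}$ unchanged. Hence conditioning on $\xi_t^{(m)}$ preserves the invariance. The group also commutes with intersection with $\mathcal V_{t+1}^\perp$, which proves the claim for $t+1$.

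Thus, given $\mathcal F_t$ and its own dimension, $\mathcal U_t$ is uniform in $\mathcal V_t^\perp$. Applying Lemma 4 round by round,

$$\mathbb E\exp\Big(\frac n8\sum_{t=1}^\tau\xi_t^{(m)}\Big)\le2^{\tau kd/2}.$$

Sum over $m$ and use Jensen's inequality. Since $d\le n/24$,

$$\mathbb E\sum_{t=1}^\tau\xi_t\le\mathbb E\max_m\sum_{t=1}^\tau\xi_t^{(m)}\le\frac{8\log2}n\Big(S+\frac{\tau kd}2\Big)\le\frac{6S}n+\frac{3\tau kd}n\le\frac{k\tau}4.$$

By (6), the learner's expected total gain is at most $kqT/(2d)$. By (5) and $d\le q/(4\epsilon)$, its expected regret is at least $kqT/(2d)\ge2\epsilon kT$.

**II)** Let

$$\tau=\Big\lfloor\min\Big\{\frac1{(2400\epsilon)^2},\frac r{120k}\Big\}\Big\rfloor,\qquad\delta=\frac1{60\sqrt\tau},\qquad S\le\frac{rk\tau}{1200}.$$

The adversary uses only the upper-left $r\times r$ block. In this part $P_t$ denotes that block of the learner's output, so $0\preceq P_t\preceq I$ and $\operatorname{rank}P_t\le k$.

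Call $(Z+Z^\top)/\sqrt{2r}$ a GOE matrix when $Z$ is a real $r\times r$ standard Gaussian matrix. Such a matrix $H$ is isotropic in the Frobenius inner product, with variance $2/r$. It satisfies $\Pr(\|H\|>2+u)\le2e^{-ru^2/4}$ [Davidson and Szarek, 2001, Theorem II.11]. Since $r\ge1/c$ is large, integration gives

$$\mathbb E\|H\|\le3,\qquad\mathbb E(\|H\|-3)_+\le e^{-r/4},\qquad\mathbb E\big[\|H\|\mathbf 1_{\|H\|>3}\big]\le7e^{-r/4}.\tag{7}$$

By the semicircle law, the expected average of the largest $h=\lceil r/2\rceil$ eigenvalues tends to $8/(3\pi)$. We may therefore assume that it is at least $3/4$.

The adversary draws independent GOE matrices $H,G_1,G_2,\dots$. Let $\Pi_t$ project onto the span of the ranges of the earlier $P_s$ in the current window. Set

$$B_t=\delta H+\sqrt{1-\delta^2}\,G_t,\qquad A_t=\tfrac18\big(4I+B_t\mathbf 1_{\|B_t\|\le3}-6\delta\Pi_t\big).$$

Then $A_t\in\mathcal A_r$, and $B_t$ is again a GOE matrix.

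Let $W$ be $k/h$ times the projection onto the top $h$ eigenvectors of $H$. We have $\operatorname{tr}P_t\le k=\operatorname{tr}W$, and $G_t$ is independent of $(W,P_t)$. Using $W$ as the comparator and (7) to remove the truncation,

$$8\,\mathbb E\,\mathrm{Reg}_T\ge\delta\sum_{t=1}^T\mathbb E\langle W-P_t,H-6\Pi_t\rangle-14kTe^{-r/4}.\tag{8}$$

The penalty barely affects the comparator, because $\operatorname{rank}\Pi_t\le k\tau$:

$$\mathbb E\langle W,H-6\Pi_t\rangle\ge k\Big(\frac34-\frac{12k\tau}r\Big)\ge0.65k.\tag{9}$$

To bound the learner's term, fix a window and number its rounds $1,\dots,\tau$. Let $M$ be the learner's state at its start. Let $Y$ consist of $B_1,\dots,B_\tau$ and the learner's coins in the window. The pair $(M,Y)$ determines every $P_t$ and $\Pi_t$ in the window. In expectation we may thus replace $H$ by $\bar H=\mathbb E[H\mid M,Y]$.

For $K\succeq0$ and a projection $\Pi$, one has $K\preceq2\Pi K\Pi+2\Pi^\perp K\Pi^\perp$, where $\Pi^\perp=I-\Pi$. Taking $K=|\bar H|$ gives

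$$\bar H-6\Pi_t\preceq2\Pi_t^\perp|\bar H|\Pi_t^\perp+2(\|\bar H\|-3)_+I.$$

The matrices $\Pi_t^\perp P_t\Pi_t^\perp$ have mutually orthogonal ranges, rank at most $k$ and norm at most one. Write $\|\cdot\|_{(k\tau)}$ for the sum of the $k\tau$ largest singular values. By Jensen's inequality and (7),

$$\mathbb E\sum_{t=1}^\tau\langle P_t,H-6\Pi_t\rangle\le2\,\mathbb E\|\bar H\|_{(k\tau)}+2k\tau e^{-r/4}.\tag{10}$$

Now split $H=H_0+N$, where $H_0=\mathbb E[H\mid Y]$. By Gaussian conditioning, $H_0$ is $\sqrt\rho$ times a GOE matrix, where

$$\rho=\frac{\tau\delta^2}{1+(\tau-1)\delta^2}\le\frac1{3600}.$$

The remainder $N$ is independent of $Y$ and isotropic with variance at most $2/r$. Lemma 5 gives $\mathbb E\|\bar H-H_0\|_F^2\le3S/r$. Hence

$$\mathbb E\|\bar H\|_{(k\tau)}\le3k\tau\sqrt\rho+\sqrt{k\tau\cdot3S/r}\le\frac{k\tau}{20}+\frac{k\tau}{20}.$$

Combining this with (8)–(10) yields

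$$\frac{8\,\mathbb E\,\mathrm{Reg}_T}{kT}\ge0.45\delta-16e^{-r/4}\ge0.4\delta.$$

The last step uses that $\delta\ge1/(60\sqrt r)$ and that $r$ is large. Therefore $\mathbb E\,\mathrm{Reg}_T\ge kT/(1200\sqrt\tau)\ge2\epsilon kT$. ∎

#### Proof of Theorem 3

*Proof.* Each learner restarts after every epoch of $L$ rounds. The function $\Lambda_k$ is subadditive, and an incomplete epoch can be padded with zero matrices. It therefore suffices to prove expected regret $O(\epsilon kL)$ in one epoch and then rescale $\epsilon$ by a constant.

**I)** Let $m=\min\{\lceil r/\epsilon\rceil,n\}$, $L=\lceil r/\epsilon^2\rceil$ and $\beta=\epsilon L$. Starting from $C_1=0$, maintain the Frequent Directions sketch

$$C_{t+1}=(C_t+A_t-\mu_tI)_++E_t.$$

Here $\mu_t$ is the $(m+1)$-st largest eigenvalue of $C_t+A_t$, or zero if $m=n$. The error $E_t$ comes from rounding an $n\times m$ factor of the positive part. With $O(\log(n/\epsilon))$ bits per entry, its trace norm is at most $\epsilon$.

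Each shrinkage removes trace at least $(m+1)\mu_t$. Hence $\sum_t\mu_t\le2\epsilon L$ and $C_{L+1}\succeq\sum_tA_t-3\epsilon LI$. Define

$$\Phi(C)=\max_{W\in\mathcal W}\Big(\langle W,C\rangle-\frac\beta2\|W\|_F^2\Big),$$

and play the maximizer $W_t$ for $C_t$. The function $\Phi$ is monotone in the semidefinite order, $1/\beta$-smooth, and $1$-Lipschitz in trace norm. Since $\|A_t\|_F^2\le r$,

$$\Phi(C_{t+1})\le\Phi(C_t)+\langle W_t,A_t\rangle+\frac r{2\beta}+\epsilon.$$

Also $\Phi(0)\le0$ and $\Phi(C_{L+1})\ge\Lambda_k(\sum_tA_t)-3\epsilon kL-\beta k/2$. Summation shows that the $W_t$ have regret at most $5\epsilon kL$ on every sequence. The output $P_t$ is sampled with fresh coins, so $\mathbb E\langle P_t,A_t\rangle=\mathbb E\langle W_t,A_t\rangle$ against adaptive adversaries as well.

**II)** Take $L=J$, $D=n$ and $B_j=A_j$ in Lemma 7, and play $Y_jY_j^*$. Between rounds, store $\alpha$ and $Y_j+\alpha A_jY_j$ with $O(\log(n/\epsilon))$ bits per number, which keeps each perturbation below $\nu$. One copy uses $\tilde O(nk)$ bits. Lemma 6 completes the argument.

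**III)** Take $D$ from Lemma 8. If $D>n$, part II already gives the claim, so assume $k\le D\le n$. Divide the epoch into $J$ windows of $\tau=\lceil\epsilon^{-1}\log(1/\epsilon)\rceil$ rounds, so that $L=J\tau$. Let $\bar A_j\in\mathcal A_r$ be the average matrix in window $j$.

*The procedure for a fixed sequence.* Draw $R$ as in Lemma 8 and run (3) on $B_j=R\bar A_jR^\top$, with one step per window. During window $j$, put $X=R^\top Y_j$ and let $F_t$ be the sum of $A_sX$ over the earlier rounds of that window. In round $t$, play a complex rank-$k$ projection whose range contains the columns of the stored approximation of $F_t$.

The product $B_jY_j$ is the average of $RA_tR^\top Y_j$ over the window, so it can be accumulated in a $D\times k$ array without storing $F_t$. Since $\|R\|^2\le n$, a precision of $O(\log(n/\epsilon))$ bits keeps both $F_t$ and $Y_j+\alpha B_jY_j$ accurate to within $\nu$.

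*Regret.* Except with probability $\epsilon$, inequality (4) holds for all the $\bar A_j$ and for their average $\bar A$. The exceptional event costs at most $\epsilon kL$, so fix an $R$ outside it. The matrices $RAR^\top$ and $A^{1/2}R^\top RA^{1/2}$ have the same nonzero eigenvalues. Therefore $0\preceq B_j\preceq2I$ and

$$\Lambda_k\Big(\sum_jB_j\Big)\ge J\Lambda_k(\bar A)-\epsilon kJ.\tag{11}$$

Consider window $j$, and put $G=Y_j^*B_jY_j$. At the end of the window, the matrices of Lemma 9 are $F=\tau\bar A_jX$ and $\Omega=I+\tau G$. We can write

$$F\Omega^{-1/2}=\sqrt\tau\,\bar A_j^{1/2}K,\qquad K=\sqrt\tau\,\bar A_j^{1/2}X\Omega^{-1/2},\qquad K^*K=\tau G\Omega^{-1}\preceq I.$$

Using (4), the orthonormality of $Y_j$, and $Y_j^*RF=\tau G$, we obtain

$$\begin{aligned}\|F\Omega^{-1/2}\|_F^2&\ge\|RF\Omega^{-1/2}\|_F^2-\epsilon k\tau\\&\ge\operatorname{tr}\big(\tau^2G^2(I+\tau G)^{-1}\big)-\epsilon k\tau\\&\ge\tau\operatorname{tr}G-k-\epsilon k\tau.\end{aligned}$$

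Moreover, $\log\det\Omega\le k\log(1+2\tau)=O(\epsilon k\tau)$ and $\nu\|X\|_F\le\epsilon$. By Lemma 9, the gain in the window is at least $\tau\operatorname{tr}G-O(\epsilon k\tau)$. Summing over the windows and applying Lemma 7 and (11) gives expected regret $O(\epsilon kL)$.

*Memory.* Apply Lemma 6. Each of the $L=\tilde O(\epsilon^{-3})$ copies stores its seed, its step-size and $O(1)$ arrays of size $D\times k$. Together these take $\tilde O(rk/\epsilon^5)$ bits. A copy needs the $n\times k$ array $F_t$ only during the window that contains its single output. At most $\tau$ copies hold such an array at a time, which takes a further $\tilde O(nk/\epsilon)$ bits. ∎

**Remark.** For $k=1$, $n\le S\le cn^2$ and $c$ small, Theorems 2 and 3 determine the minimax regret at horizon $T$ up to powers of $\log(nT)$. It is

$$\sqrt T+T\sqrt{n/S}\quad\text{for }r=n,\qquad\qquad\sqrt T+Tn/S\quad\text{for }r=1.$$

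The term $\sqrt T$ is the classical lower bound for two experts. Against oblivious adversaries, a single copy of (3) uses $\tilde O(nk)$ bits, so the polynomial dependence on $1/\epsilon$ is caused by adaptivity. The proof of Theorem 2 uses the memory limit only at window boundaries. Finally, when $r\ge k/\epsilon^2$, Theorem 2-II shows that the bound $\tilde O(nk/\epsilon)$ cannot extend much beyond $r=\epsilon n$.

#### Proof of Lemma 4

*Proof.* Work inside the fixed subspace. The compression of $P$ to it has at most $k$ nonzero eigenvalues $p_i$, all in $[0,1]$. Realize $\Pi$ as the projection onto the range of an $n'\times d$ standard Gaussian matrix $Z$. Rotational invariance gives $\mathbb E[ZZ^\top\mid\Pi]=n'\Pi$. By Jensen's inequality,

$$\mathbb Ee^{n'\langle P,\Pi\rangle/4}\le\mathbb Ee^{\langle P,ZZ^\top\rangle/4}=\prod_i(1-p_i/2)^{-d/2}\le2^{kd/2}.\qquad∎$$

#### Proof of Lemma 5

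*Proof.* Condition on $Y$. Let $p_m$ be the probability that $M=m$, and let $\mu_m$ be the mean of $N$ on this event. For every vector $\lambda$, Jensen's inequality gives

$$p_me^{\langle\lambda,\mu_m\rangle}\le\mathbb Ee^{\langle\lambda,N\rangle}=e^{s^2\|\lambda\|_2^2/2}.$$

With $\lambda=\mu_m/s^2$, this reads $\|\mu_m\|_2^2\le2s^2\log(1/p_m)$. Average over $m$ and bound the entropy by $S\log2$. ∎

#### Proof of Lemma 6

*Proof.* Let $W_t(A_1,\dots,A_{t-1})$ be the mean output of the procedure in round $t$ on a fixed sequence. Copy $t$ influences no output before round $t$, so its coins are independent of $A_1,\dots,A_t$. Hence

$$\mathbb E\langle P_t,A_t\rangle=\mathbb E\langle W_t(A_1,\dots,A_{t-1}),A_t\rangle.$$

By assumption, $\sum_t\langle W_t,A_t\rangle\ge\Lambda_k(\sum_tA_t)-\rho$ for every sequence, including the realized one. Take expectations. ∎

#### Proof of Lemma 7

*Proof.* Let the columns of $V$ be $k$ leading orthonormal eigenvectors of $\sum_jB_j$, and define the polynomial

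$$\varphi(z)=\det\big(V^\top(I+zB_J)\cdots(I+zB_1)V\big).$$

It satisfies $\varphi(0)=1$ and $\varphi'(0)=\Lambda:=\Lambda_k(\sum_jB_j)$. For real $y$, $|\varphi(iy)|\le(1+4y^2)^{kJ/2}$. Put $a=\eta/\sin\theta$.

*Step 1: $\varphi(a)$ is large on average.* We use Hirschman's inequality [Grafakos, 2014, Lemma 1.3.8]. Let $g$ be analytic on $0<\operatorname{Re}\zeta<1$ and continuous on the closed strip, with $\log|g(\zeta)|\le Ce^{b|\operatorname{Im}\zeta|}$ for some $b<\pi$. Then, for $0<x<1$,

$$\log|g(x)|\le\frac{\sin\pi x}2\int_{\mathbb R}\Big(\frac{\log|g(is)|}{\cosh\pi s-\cos\pi x}+\frac{\log|g(1+is)|}{\cosh\pi s+\cos\pi x}\Big)ds.$$

Take $g(\zeta)=\varphi(\eta\sin(\pi\zeta/2))$. In the first fraction, insert the bound on $|\varphi(iy)|$ and then replace $\cos\pi x$ by $1$. Divide by $x$ and let $x\downarrow0$, using dominated convergence for the second fraction. With $u=\pi s/2$, this gives

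$$\frac{\pi\eta}2\Lambda\le\frac{kJ}2\int_0^\infty\frac{\log(1+4\eta^2\sinh^2u)}{\sinh^2u}\,du+\int_0^\infty\frac{\log|\varphi(\eta\cosh u)|}{\cosh^2u}\,du.$$

The first integral is $O(\eta^2\log(1/\eta))$, because $\log(1+y^2)\le\min\{y^2,y\}$ for $y\ge0$. The substitution $\sin\theta=1/\cosh u$ turns the second into $\frac{\pi\eta}2\mathbb E[a^{-1}\log|\varphi(a)|]$. Thus

$$\Lambda\le\mathbb E\frac{\log|\varphi(a)|}a+O(\epsilon kJ).\tag{12}$$

*Step 2: the gains control $\varphi(a)$.* Condition on a value $a\le1$, so that $\alpha=a$. We use the logarithmic potential of [Xu *et al.*, 2018], with its target carried backward in time:

$$V_{J+1}=V,\qquad V_j=(I+aB_j)V_{j+1},\qquad\psi_j=-\log|\det(V_j^\top Y_j)|.$$

Clearly $\psi_{J+1}\ge0$.

Put $\tilde Y=(I+aB_j)Y_j+\sigma Z_{j+1}$. Then

$$\psi_{j+1}=-\log|\det(V_{j+1}^\top\tilde Y)|+\tfrac12\log\det(\tilde Y^*\tilde Y).$$

The law of $Z_{j+1}$ is invariant under multiplication by a unit complex number, and the log-modulus of a polynomial is subharmonic. Hence the first term has conditional mean at most $\psi_j$. The second term is at most $\frac12(\|\tilde Y\|_F^2-k)$. With $\gamma_j=\operatorname{tr}(Y_j^*B_jY_j)$, we get

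$$\mathbb E\psi_{j+1}\le\mathbb E\psi_j+a\,\mathbb E\gamma_j+2a^2k+\frac k{2J}.$$

For the initial value, let $Z'=\operatorname{orth}(V_1)^\top Z_1$, a $k\times k$ standard complex Gaussian matrix. Then

$$2\psi_1=-\log\det(V_1^\top V_1)-\log|\det Z'|^2+\log\det(Z_1^*Z_1).$$

Here $\det(V_1^\top V_1)\ge\det(V_1^\top V)^2=\varphi(a)^2$. The variable $|\det Z'|^2$ is distributed as a product of Gamma variables of shapes $1,\dots,k$, each with mean logarithm above $-1$. By concavity, $\mathbb E\log\det(Z_1^*Z_1)\le k\log D$. Therefore $\mathbb E\psi_1\le-\log|\varphi(a)|+\frac k2\log(eD)$.

Summing over $j$ and using $a\ge\eta$ yields

$$\frac{\log|\varphi(a)|}a\le\mathbb E\Big[\sum_j\gamma_j\,\Big|\,a\Big]+2\alpha kJ+\frac{k\log(en)}\eta.\tag{13}$$

This also holds for $a>1$, since then $\alpha=1$ and $|\varphi(a)|\le(1+2a)^{kJ}$. For $y\ge\eta$ we have $\Pr(a>y)\le\eta/y$, so $\mathbb E\alpha\le\eta\log(e/\eta)=O(\epsilon)$. Now (12) and (13) prove the first assertion.

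*Step 3: rounding.* Shifting the mean of $\sigma Z_{j+1}$ by at most $\nu$ changes its law by at most $\nu/\sigma$ in total variation. The perturbed and exact processes can therefore be coupled so that all the $Y_j$ agree, except with probability $J\nu/\sigma\le\epsilon$. This costs at most $2\epsilon kJ$. ∎

#### Proof of Lemma 8

*Proof.* Put $E=A^{1/2}(R^\top R-I)A^{1/2}$, and first let the signs be independent. Then $E$ is the error of a sample covariance of $D$ subgaussian vectors with covariance $A$. Since $\|A\|\le1$ and $\operatorname{tr}A\le r$, [Koltchinskii and Lounici, 2017, Theorem 9] gives an absolute constant $C$ such that, for all $u\ge1$,

$$\Pr\Big(\|E\|>C\Big(\sqrt{\tfrac{r+u}D}+\tfrac{r+u}D\Big)\Big)\le e^{-u}.$$

Let $p$ be the least even integer above $\log(n(J+1)/\epsilon)$, and let $D$ be a sufficiently large multiple of $(r+p)/\epsilon^2$. Integrating the tail gives $\mathbb E\|E\|^p\le(\epsilon/e)^p$, and hence $\mathbb E\operatorname{tr}E^p\le n(\epsilon/e)^p$.

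The quantity $\operatorname{tr}E^p$ is a polynomial of degree at most $2p$ in the signs. Its mean is thus the same for $2p$-wise independent signs, which can be generated from $O(p\log(nD))$ bits. Markov's inequality gives $\Pr(\|E\|>\epsilon)\le ne^{-p}\le\epsilon/(J+1)$. ∎

#### Proof of Lemma 9

*Proof.* Put $G_t=X^*A_tX$, $K=F_t\Omega_{t+1}^{-1}$ and

$$N_t=\|F_t\Omega_t^{-1/2}\|_F^2=\max_{K'}\big(2\langle F_t,K'\rangle-\operatorname{tr}(K'\Omega_tK'^*)\big).$$

Expanding $F_{t+1}=F_t+A_tX$ and $\Omega_{t+1}=\Omega_t+G_t$ gives

$$\begin{aligned}N_{t+1}={}&\big[2\langle F_t,K\rangle-\operatorname{tr}(K\Omega_tK^*)\big]+\big[2\langle A_tX,K\rangle-\operatorname{tr}(KG_tK^*)\big]\\&+\operatorname{tr}(\Omega_{t+1}^{-1}X^*A_t^2X).\end{aligned}$$

The first bracket is at most $N_t$. For the second, expand $\|(P_t-KX^*)A_t^{1/2}\|_F^2\ge0$ to obtain

$$2\langle A_tX,P_tK\rangle-\operatorname{tr}(KG_tK^*)\le\langle P_t,A_t\rangle.$$

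Since $\|(I-P_t)K\|_F\le\nu$, the second bracket is at most $\langle P_t,A_t\rangle+2\nu\|X\|_F$. Finally, $A_t^2\preceq A_t$ bounds the last term by

$$\operatorname{tr}(\Omega_{t+1}^{-1}G_t)\le\log\det\Omega_{t+1}-\log\det\Omega_t.$$

Sum over $t$, using $N_1=0$ and $\Omega_1=I$. ∎

## 4 Conclusion

The memory of one gradient iterate suffices for any sequence of matrices fixed in advance, but not for matrices that react to the outputs. In the ranges of Theorem 1, and until the whole matrix can be stored, the required memory grows like $1/\epsilon$ for small trace and like $1/\epsilon^2$ in general. It remains to locate the transition between these regimes. For $r\ge k$, our lower bounds suggest the formula $\tilde\Theta(\min\{nk/\epsilon+rk/\epsilon^2,n^2\})$, which we have not proved. The main obstacle is the term $rk/\epsilon^5$ in Theorem 3-III. Removing the logarithmic factors from the upper bounds is also open.
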